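# Linear programming bounds for the 2-club problem on random graphs form a staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-club is a set of nodes that induces a subgraph of diameter at most two. We consider the standard LP relaxation of the maximum 2-club problem and its strengthening by all 2-independent set, strengthened neighbourhood and roof inequalities. We determine both values on the random graph $G(n,p)$, for every $p$, up to an error that is $o(n)$ in probability. As $p$ grows, the strengthened bound divided by $n$ climbs an infinite staircase with levels $1/r+1/r^2+\dots+1/r^k$, where $r\ge2$ and $k\ge1$. Inside each step the limit is given by a covering problem on a sparse random hypergraph, which we solve explicitly for $r=2$. Adding all independent 2-dominating set inequalities changes the strengthened bound by only $o(n)$. All these cuts together gain only $o(n)$ over the standard relaxation if and only if $np^2\ge\frac23\ln n+(\frac13-o(1))\ln\ln n$.

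*Keywords:* Combinatorial optimization; Linear programming relaxation; 2-club problem; Random graphs

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes, and let $N_i$ be the set of neighbours of node $i$. A set $S\subseteq V$ is a 2-club if any two of its nodes are adjacent or have a common neighbour in $S$. The 2-club problem asks for a largest such set. In the random graph $G(n,p)$ each edge is present independently with probability $p$. We write $\lambda=np^2$, which is essentially the expected number of common neighbours of two nodes.

Bourjolly et al. (2002) gave the standard integer formulation of the problem, and Balasundaram et al. (2005) added inequalities based on 2-independent sets. Carvalho and Almeida (2011) introduced the strengthened neighbourhood and roof inequalities. In their experiments on random instances the cuts reduced the LP bound greatly at low densities and hardly at all at higher ones. Mahdavi Pajouh et al. (2016) unified these three families as independent 2-dominating set inequalities and showed that separating the larger family is NP-hard.

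For node packing, the typical value of relaxations has been studied by Pulleyblank (1979), Feige and Krauthgamer (2003) and Takabe and Hukushima (2014), among others. For 2-clubs, $V$ itself becomes feasible near $\lambda=2\ln n$ (Bollobás, 1981). Below that density we know of no asymptotic evaluation of the LP bounds, beyond the observation of Carvalho and Almeida that the standard one is at least $n/2$.

In this paper we ask what these bounds are on $G(n,p)$, and which inequalities determine them. For integers $r\ge2$ and $k\ge1$ put

$$z_{r,k}=\frac1r+\frac1{r^2}+\dots+\frac1{r^k},\qquad \lambda_{r,k}=\frac2r\ln n+\Big(1-\frac1k\Big)\frac{\ln\ln n}{\binom r2}.$$

We prove that the strengthened bound, divided by $n$, rises from $z_{r,k}$ to $z_{r,k+1}$ as $\lambda-\lambda_{r,k}$ goes from $-\infty$ to $+\infty$, and is asymptotically constant between these steps. Its levels, in increasing order, are therefore

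$$\dots,\ \tfrac14,\tfrac5{16},\tfrac{21}{64},\dots,\ \tfrac13,\tfrac49,\tfrac{13}{27},\dots,\ \tfrac12,\tfrac34,\tfrac78,\dots$$

The standard relaxation climbs only the last flight, $\frac12,\frac34,\frac78,\dots$. The full statement is Proposition 7. Our results concern the bounds, and we make no claim about the integer optimum.

## 2. Linear relaxations of the 2-club problem

Write $x(S)=\sum_{i\in S}x_i$. Formulation $(P)$ maximizes $x(V)$ over binary vectors satisfying

$$x_a+x_b-x(N_a\cap N_b)\le1\quad\text{for all non-adjacent }a\ne b.\tag{1}$$

For an independent set $C$ and $t\notin C$, let $\alpha_t=\max\{|N_t\cap C|-1,0\}$. The nodes with $\alpha_t>0$ are the *centres* of $C$, and $w(C)=\sum_t\alpha_t$ is its *weight*. The inequalities of Mahdavi Pajouh et al. (2016) have the form

$$x(C)-\sum_{t\notin C}\alpha_tx_t\le1.\tag{2}$$

For $|C|=2$ this is (1). For $w(C)=0$ it is the 2-independent set inequality, or *BBT inequality*. Strengthened neighbourhood and roof inequalities are the cases in which all pairs of $C$ at distance two lie within one pair or one triple, respectively. In particular, every set of weight one gives a strengthened neighbourhood inequality.

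We consider the maximum of $x(V)$ over $[0,1]^V$ subject to (2) for the following families of independent sets:

- $Z(P_{LP})$: all pairs;
- $Z_A$: all independent sets;
- $Z_C$: those giving BBT, strengthened neighbourhood or roof inequalities;
- $Z_L$: those of weight at most one;
- $Z_r$: those of weight at most one with exactly $r$ nodes.

Then $Z_A\le Z_C\le Z_L\le Z_r$ and $Z_A\le Z(P_{LP})\le Z_2$. The LP bound of the strong formulation $(SP)$ of Carvalho and Almeida lies between $Z_A$ and $Z(P_{LP})$.

Deleting an edge keeps every independent set independent and does not increase any $\alpha_t$. Hence $Z_A$, $Z_L$ and $Z(P_{LP})$ are non-decreasing in the edge set.

### 2.1. Sources and links

Fix $r\ge2$ and substitute $y_i=1-(r-1)x_i$. For $|C|=r$, inequality (2) becomes

$$y(C)+\sum_t\alpha_t(1-y_t)\ge1.\tag{3}$$

Call an independent $r$-set a *source* if its weight is zero and a *link* if its weight is one. Then (3) reads

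$$y(C)\ge1\ \text{ for a source},\qquad y(C)\ge y_t\ \text{ for a link with centre }t.\tag{4}$$

These two inequalities explain the staircase. A source forces an average value $y\ge1/r$ on its nodes. The links centred at those nodes force an average of $1/r^2$ on a second generation, and so on. If generation $k$ is the first to cover almost all nodes, we expect $y\approx r^{-k}$, that is, $x\approx z_{r,k}$. At a step, generation $k$ covers only a fraction of the nodes, which leads to the following problem.

### 2.2. Balanced covers

Let $H$ be an $r$-uniform hypergraph on $V$, with multiple edges allowed. A *balanced cover* is a vector $f\in[0,1]^V$ such that $f(e)\ge1$ for every edge $e$ and $\max f\le r\min f$. Let $\beta(H)$ be the minimum of $f(V)$. If $H$ has an edge, every balanced cover has $\max f\ge1/r$ and hence $\min f\ge1/r^2$.

We use local convergence (Benjamini and Schramm, 2001; Aldous and Steele, 2004). For $R\ge1$, the *$R$-ball* of a node $v$ consists of $v$ and the edges containing a node at distance less than $R$ from $v$. Its isomorphism class, rooted at $v$, is the *$R$-type* of $v$. The *profile* of an $r$-set is the multiset of the $R$-types of its nodes.

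In the Poisson hypertree $T_\theta$, the root lies in a Poisson$(\theta)$ number of edges. Each edge brings $r-1$ new nodes, and each new node lies in an independent Poisson$(\theta)$ number of further edges. The possible $R$-types $\tau$ of the root are the *tree types*, and $\pi(\tau)>0$ denotes the probability of $\tau$.

Let $V_\tau$ be the set of nodes of type $\tau$. A sequence of hypergraphs $H_n$, with $n$ ranging over an infinite set, is *$\theta$-typical* if

$$|E(H_n)|/n\to\theta/r\quad\text{and}\quad |V_\tau|/n\to\pi(\tau)\ \text{ for all }R\text{ and all tree types }\tau.$$

The mean degree then tends to that of $T_\theta$. Consequently:

**(U)** For every $R$ and $\varepsilon>0$ there is a finite set of tree $R$-types such that, for large $n$, the nodes of all other types number at most $\varepsilon n$ and have total degree at most $\varepsilon n$.

Define $\varphi_r(\theta)$ as the supremum of $\limsup\beta(H_n)/n$ over all $\theta$-typical sequences. Proposition 1 shows that this is a limit, and that it is enough to satisfy the constraints on average. It is related to the local approximability of covering programs (Kuhn et al., 2006).

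**Proposition 1.** *Let $H_n$ be $\theta$-typical and let $u=u_n\in\mathbb R^V$ be uniformly bounded. Write $\bar u(\tau)$ for the average of $u$ on $V_\tau$. Suppose that, for every $R$:*

*(a) for every profile $\sigma$ of tree types, the set $B_\sigma$ of edges with that profile satisfies $\sum_{e\in B_\sigma}(u(e)-1)\ge-o(n)$;*

*(b) for all tree types $\tau,\tau'$, we have $\bar u(\tau)\le r\bar u(\tau')+o(1)$.*

*Then $\liminf u(V)/n\ge\varphi_r(\theta)$. In particular, $\beta(H_n)/n\to\varphi_r(\theta)$.*

**Proof.** Pass to a subsequence on which $u(V)/n$ tends to its lower limit $m$ and each $\bar u(\tau)$ tends to a limit $g(\tau)$. Let $g_R$ be the value of $g$ at the $R$-type of the root of $T_\theta$, and let $d$ be the degree of the root. The $(R+1)$-type determines the $R$-type, so $(g_R)$ is a bounded martingale with mean $m$. By martingale convergence and dominated convergence,

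$$\mathbb E\big[d\,|g_{R+1}-g_R|\big]\to0\qquad(R\to\infty).\tag{5}$$

By (b), $\sup g_R\le r\inf g_R$. In particular $g_R\ge0$.

Fix $R$. On any $\theta$-typical sequence, put $f_v=g(\tau)$ if $v$ has tree $R$-type $\tau$, and $f_v=\inf g_R$ otherwise. Then $\max f\le r\min f$ and $f(V)/n\to m$. The *deficit* of $f$ is

$$\sum_e(1-f(e))^+=\frac1r\sum_v\sum_{e\ni v}(1-f(e))^+.$$

The inner sum is a function of the $(R+1)$-type of $v$ and is at most the degree of $v$. By (U), the deficit divided by $n$ tends to a number $\Delta_R$ that is the same for all $\theta$-typical sequences.

We estimate $\Delta_R$ on the given subsequence. Let $B$ be the set of edges with $f(e)<1$, and let $b_v$ count the edges of $B$ containing $v$. Membership in $B$ depends only on the profile. So (a) and (U) show that the deficit is at most

$$\sum_{e\in B}(u(e)-f(e))+o(n)=\sum_vb_v(u_v-f_v)+o(n).$$

Since $b_v$ is a function of the $(R+1)$-type, we get $\Delta_R\le\mathbb E[b\,(g_{R+1}-g_R)]$, where $0\le b\le d$. Thus $\Delta_R\to0$ by (5).

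Take $0<\varepsilon<\min\{1,\theta/(2r)\}$ and $R$ with $\Delta_R<\varepsilon^2$. On any typical sequence, for large $n$, at most $2\varepsilon n$ edges have $(1+\varepsilon)f(e)<1$. Call them exceptional. Some edge is not exceptional, so $M=(1+\varepsilon)\max f\ge1/r$. Multiply $f$ by $1+\varepsilon$, give the value $M$ to all nodes of exceptional edges, and truncate all values at 1. The result is a balanced cover of total value at most $(1+\varepsilon)f(V)+2r\varepsilon n$. Hence $\varphi_r(\theta)\le(1+\varepsilon)m+2r\varepsilon$, and we let $\varepsilon\to0$.

The last assertion follows because optimal balanced covers satisfy (a) and (b). □

Karp and Sipser (1981) proved that the matching number of $G(n,\theta/n)$, divided by $n$, tends in probability to

$$\nu(\theta)=1-\frac{\xi+\zeta+\xi\zeta}{2\theta},$$

where $\xi$ is the smallest root of $\xi=\theta\exp(-\theta e^{-\xi})$ and $\zeta=\theta e^{-\xi}$.

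**Proposition 2.** *We have $\varphi_r(\theta)\to1/r^2$ as $\theta\to0$ and $\varphi_r(\theta)\to1/r$ as $\theta\to\infty$. Moreover,*

$$\varphi_2(\theta)=\min\Big\{\frac12-\frac{e^{-\theta}}4,\ \frac{1+\nu(\theta)}3\Big\}.$$

**Proof.** Giving $1/r^2$ to isolated nodes and $1/r$ to the others yields

$$1/r^2\le\varphi_r(\theta)\le1/r-(r-1)e^{-\theta}/r^2.$$

Summing the covering constraints gives $\theta f(V)\ge|E(H)|-\sum_v|\deg v-\theta|$. Hence $\varphi_r(\theta)\ge1/r-\theta^{-1/2}$, and both limits follow.

Let $r=2$. Suppose that $H$ has an edge, has $n_0$ isolated nodes and has fractional node cover number $\nu^*$. We minimize over covers with values in $[M/2,M]$, for $1/2\le M\le1$.

If $M\le2/3$, isolated nodes take the value $M/2$. The other nodes take the values $1-M+(2M-1)h_v$, where $h$ is a fractional node cover with values in $[0,1]$. The optimum is

$$n_0M/2+(n-n_0)(1-M)+(2M-1)\nu^*,$$

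which is affine in $M$. If $M\ge2/3$, then $3f-1$ is a fractional node cover, so $f(V)\ge(n+\nu^*)/3$. Therefore

$$\beta(H)=\min\{n/2-n_0/4,\ (n+\nu^*)/3\}.$$

By duality, $\nu^*$ is the fractional matching number. It is attained on a disjoint union of edges and odd cycles (Schrijver, 2003). A typical sequence has $o(n)$ nodes on cycles of any fixed length, so $\nu^*$ exceeds the matching number by $o(n)$. Finally, $G(n,\theta/n)$ converges locally to $T_\theta$, so it is almost surely typical along a subsequence. □

Note that both terms of the minimum are needed. The first is the smaller one for small $\theta$, and the second for $\theta=2$.

## 3. Upper bounds on random graphs

In Sections 3.1 and 3.2 we fix $r\ge2$, $k\ge1$ and $c\in\mathbb R$, and take $G=G(n,p)$ with $\lambda=\lambda_{r,k}+c+o(1)$. We abbreviate "with probability tending to one" to *whp*. Put

$$\rho=\binom r2,\qquad\mu=\frac{n^{r-1}e^{-\rho\lambda}}{(r-1)!},\qquad\kappa=\frac{\rho\lambda\mu}r,\qquad\theta_j=\mu(r\kappa)^{j-1}.$$

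Here $\kappa$ has order $(\ln n)^{1/k}$ and $\theta_j$ has order $(\ln n)^{j/k-1}$. Thus $\kappa\to\infty$, $\theta_j\to0$ for $j<k$, and

$$\theta_k\to\theta:=(r-1)^{k-1}\Big(\frac{e^{-\rho c}}{(r-1)!}\Big)^k.\tag{6}$$

### 3.1. Chains and their local structure

A *$j$-chain* is a sequence $(C_1,\dots,C_j)$ in which $C_1$ is a source and each later $C_i$ is a link with centre in $C_{i-1}$. From now on, $H$ is the hypergraph on $V$ with one edge $C_k$ for each $k$-chain. Types and profiles refer to $H$.

Sources and links are not independent of one another, so we first count their joint occurrences. A *pattern* is a bounded family of distinct $r$-sets, possibly with some additional isolated nodes. Each set is declared to be a source or a link. For a link, the declaration names the centre and its two neighbours in the set.

The pattern is *present* if all its declarations hold in $G$. The *support* of a set consists of the set and its centre, if any. A pattern is a *forest* if the incidence graph between nodes and supports is acyclic. A chain that repeats a set is not a forest.

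**Proposition 3.**

*(a) A forest with $s$ sources and $l$ links is present with probability $(1+o(1))e^{-(s+l)\rho\lambda}p^{2l}$.*

*(b) Condition on the presence of a forest $F$. Extend $F$ by a bounded number of further sources and links of $G$, one at a time, so that each new support meets the nodes already used. The expected number of extensions is at most $n^{o(1)}$. The expected number in which some new support contains two or more used nodes is at most $n^{-1/r+o(1)}$.*

**Proof.** Let $W$ be the node set of a pattern, and let $\Gamma$ be the set of pairs contained in its $r$-sets. Presence requires that no node outside $W$ be adjacent to both nodes of a pair in $\Gamma$. This event is independent of the edges inside $W$. Since $np^3\to0$, its probability is

$$\big(1-|\Gamma|p^2+O(p^3)\big)^{n-|W|}=(1+o(1))e^{-|\Gamma|\lambda}=n^{-2|\Gamma|/r+o(1)}.\tag{7}$$

In a forest, $|\Gamma|=(s+l)\rho$ and the $2l$ declared edges are distinct. Acyclicity ensures that all declarations hold inside $W$ if these are its only edges. This proves (a).

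For (b), we track the exponent of $n$ in the expected count. A new node contributes $1$, a new declared edge contributes $-1/2$, and a new pair of $\Gamma$ contributes $-2/r$. Suppose that the added set has $j$ used nodes. Its nodes and pairs contribute at most

$$r-j-\frac2r\Big(\rho-\binom j2\Big)=\frac{(j-1)(j-r)}r.\tag{8}$$

A new centre with its two edges contributes $0$, and a used centre contributes at most $0$. If $j\ge1$, the total is therefore at most $0$. If $j=0$, the centre is used and its two edges are new, so the total is $1-1=0$.

Now consider the first step at which the support has two or more used nodes. The pattern before this step is a forest. There are three cases.

- If $j=1$, the centre is used and at least one of its edges is new. The total is at most $-1/2$.
- If $1<j<r$, then (8) is at most $-1/r$.
- If $j=r$, the set contains a new pair, because in a forest an $r$-set with all its pairs in $\Gamma$ is one of the sets of the pattern. The total is at most $-2/r$.

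In each case the exponent drops by at least $1/r$. □

Starting from a single node, we see that connected patterns of bounded size that are not forests have expected number at most $n^{1-1/r+o(1)}$. Also, a given node lies on average in about $\mu$ sources and $r\kappa$ links, and is the centre of about $\kappa$ links. It lies in the last set of about $\theta_j$ chains of length $j$.

For a present forest $F$, let $H^F$ be $H$ without the edges that come from chains consisting entirely of sets of $F$.

**Proposition 4.** *Condition on the presence of a forest $F$, and fix $R$. The $R$-balls in $H^F$ of the nodes of $F$ are whp disjoint. Their types are asymptotically independent, each with distribution $\pi$.*

**Proof.** First condition on any forest $F'$, and let $U$ be a set of its nodes. Let $X$ count the $k$-chains that are not contained in $F'$ and whose last set meets $U$. We claim that $X$ is asymptotically Poisson with mean $\theta|U|$.

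To compute the $m$th factorial moment, add $m$ distinct such chains in turn. Add each from its last set to its first, skipping sets already used. By Proposition 3(b), we may assume that each added support contains exactly one used node. That node belongs to the set itself. An added link therefore has a new centre, so the preceding set of its chain is also new. Hence the new sets of a chain are $C_1,\dots,C_i$ for some $0\le i\le k$.

Call the chain *fresh* if $i=k$. By Proposition 3(a), a fresh chain contributes a factor $\theta|U|+o(1)$. A chain with $0<i<k$ contributes $O(\theta_i)=o(1)$. A chain with $i=0$ contributes $O(1)$, but it cannot occur if all earlier chains are fresh. Indeed, a $k$-chain of used sets that contains a set of a fresh chain must follow that chain back to its source and forward to its last set. The factorial moment thus tends to $(\theta|U|)^m$, which proves the claim.

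Now prescribe a tree $R$-type $\tau_v$ for each node $v$ of $F$. Form a forest $F'$ by attaching at each $v$ a copy of $\tau_v$ on new nodes, making each of its edges the last set of a fresh chain. Let $U$ consist of the nodes at depth less than $R$ in these copies. If $F'$ is present and $X=0$, the balls in $H^F$ are exactly the chosen copies. These events are disjoint for different $F'$.

Suppose that $\tau_v$ has $m_v$ edges, $i_v$ nodes at depth less than $R$, and $a_v$ automorphisms fixing the root. Its copy can be chosen in $(1+o(1))n^{(r-1)m_v}/a_v$ ways. Summed over the choices of its chain, each edge contributes a probability factor $(1+o(1))\theta(r-1)!/n^{r-1}$. By the claim, the total probability of the events above tends to

$$\prod_v\frac{(\theta(r-1)!)^{m_v}e^{-\theta i_v}}{a_v}=\prod_v\pi(\tau_v).$$

These limits sum to one over all prescriptions, so all other outcomes have total probability $o(1)$. □

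Let $n_j$ be the number of $j$-chains. A *$j$-end* is a pair formed by a $j$-chain and a node $t$ of its last set. Let $K_t$ count the links with centre $t$.

Fix $R$, tree $R$-types $\tau,\tau'$ and a profile $\sigma$ of tree types. Let $K_t^\sigma$ count the links with centre $t$ and profile $\sigma$. Among the links contained in $V_{\tau'}$ with centre in $V_\tau$, let $A_t$ count those with centre $t$, and let $A'_v$ count those containing $v$.

**Proposition 5.** *The following estimates hold in probability, where $q_\sigma$ is a constant:*

$$|V_\tau|=(\pi(\tau)+o(1))n,\qquad n_j=(1+o(1))\,n\theta_j/r\quad(j\le k),\tag{9}$$

$$\sum_{j\text{-ends}}|K_t-\kappa|=o(n\theta_j\kappa)\quad(j<k),\tag{10}$$

$$\sum_{(k-1)\text{-ends}}|K_t^\sigma-q_\sigma\kappa|=o(n)\quad(\text{if }k\ge2),\tag{11}$$

$$\sum_{t\in V_\tau}|A_t-\pi(\tau')^r\kappa|+\sum_{v\in V_{\tau'}}|A'_v-r\pi(\tau)\pi(\tau')^{r-1}\kappa|=o(n\kappa).\tag{12}$$

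**Proof.** The estimate for $|V_\tau|$ follows from Chebyshev's inequality and Proposition 4, applied to one and to two isolated nodes. The estimate for $n_1$ follows in the same way from Proposition 3, since intersecting pairs of sources have expected number at most $n^{1+o(1)}$.

Each sum in (10)–(12) has the form $\sum|Y-q\kappa|$, where $Y$ counts links attached at one node and $q$ is a constant. Let $\Lambda$ be the expected number of terms, so that $\Lambda=n^{1+o(1)}$. We claim that

$$\mathbb E\sum Y=(q+o(1))\kappa\Lambda,\qquad\mathbb E\sum Y(Y-1)=(q^2+o(1))\kappa^2\Lambda.$$

These sums count connected patterns with one or two attached links. Patterns that are not forests contribute at most $n^{1-1/r+o(1)}$. Forests are counted by Proposition 3(a), and Proposition 4 gives the probabilities of the conditions on types, as follows.

- In (10) there are no such conditions.
- In (12) the forest has no source, so $H^F=H$ and the types of its nodes are asymptotically independent.
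- In (11) each attached link is an edge of $H$. Whp its profile is determined by the balls in $H^F$ of its own nodes. The profiles of two attached links are therefore asymptotically independent. The constant $q_\sigma$ is the probability of profile $\sigma$ for an edge joining the roots of $r$ independent copies of $T_\theta$.

This proves the claim. As $\kappa\to\infty$, it gives $\mathbb E\sum(Y-q\kappa)^2=o(\kappa^2\Lambda)$. The Cauchy–Schwarz and Markov inequalities now give (10)–(12); for (11), note that $\theta_{k-1}\kappa=O(1)$.

Finally, $n_{j+1}=\sum_{j\text{-ends}}K_t$ and there are $rn_j$ ends of length $j$. So (10) gives the rest of (9) by induction. □

### 3.2. The value inside a step

**Proposition 6.** *Let $\lambda=\lambda_{r,k}+c+o(1)$, and let $\theta$ be given by (6). Then $Z_A/n$ and $Z_r/n$ both tend in probability to*

$$\psi_{r,k}(c)=\frac{1-r^{1-k}\varphi_r(\theta)}{r-1}.$$

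**Proof.** Since $Z_A\le Z_r$, it suffices to bound $Z_r$ from above and $Z_A$ from below.

*Upper bound.* Proposition 5 consists of countably many limits in probability. Every subsequence therefore has a further subsequence along which they all hold almost surely, and it suffices to argue along such a subsequence. There $H$ is $\theta$-typical by (9). In particular, Proposition 1 shows that $\beta(H)/n\to\varphi_r(\theta)$ in probability.

Let $x$ attain $Z_r$. Then $y=1-(r-1)x$ is bounded and satisfies (4). We check the hypotheses of Proposition 1 for $u=r^{k-1}y$.

Let $S_j$ be the sum of $y(C_j)$ over all $j$-chains. By (4), $S_1\ge n_1$. By (4) and (10), for $j<k$,

$$S_{j+1}\ge\sum_{j\text{-ends}}K_ty_t=\kappa S_j+o(n\theta_j\kappa).$$

Together with (9), this gives $S_j\ge(r^{1-j}-o(1))n_j$ by induction.

If $k=1$, hypothesis (a) is immediate from (4). If $k\ge2$, then (11) gives $|B_\sigma|=q_\sigma\kappa rn_{k-1}+o(n)$ and

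$$\sum_{e\in B_\sigma}y(e)\ge\sum_{(k-1)\text{-ends}}K_t^\sigma y_t=q_\sigma\kappa S_{k-1}+o(n)\ge r^{1-k}|B_\sigma|-o(n).$$

This is hypothesis (a).

Next, sum $y(C)\ge y_t$ over the links contained in $V_{\tau'}$ with centre in $V_\tau$. By (12),

$$r\pi(\tau)\pi(\tau')^{r-1}\,y(V_{\tau'})\ge\pi(\tau')^r\,y(V_\tau)-o(n).$$

Dividing by $n\pi(\tau)\pi(\tau')^r$ gives hypothesis (b). Hence $y(V)\ge(r^{1-k}\varphi_r(\theta)-o(1))n$, and so $Z_r\le(\psi_{r,k}(c)+o(1))n$.

*Lower bound: large sets.* We show that there is a constant $s_0\ge3r$ such that whp every independent set with $s>s_0$ nodes has weight at least $s\ln n$.

By the first moment method, whp every independent set has at most $3(\ln n)/p$ nodes. Fix a set of size $s$ between 2 and this bound. The number of outside nodes with at least two neighbours in it is binomial, with mean at least $c_0\min\{s^2\lambda,n\}$ for an absolute constant $c_0>0$. If $s_0$ is large enough and $s>s_0$, this mean is at least $24s\ln n$. By Chernoff's bound, the number is below half its mean with probability at most $n^{-3s}$. A union bound proves the assertion.

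Put $\eta=1/s_0$ and $L=s_0^2$. Whp, every $x$ with $\eta\le x_i\le1/(r-1)$ for all $i$ satisfies (2) whenever $|C|<r$, or $|C|>s_0$, or $w(C)\ge L$. It remains to treat the sets with $r\le|C|\le s_0$ and $w(C)<L$.

*Exceptional nodes.* Define the following sets of nodes.

- $D_0$ is the union of the independent sets with $r<|C|\le s_0$ and weight less than $L$.
- For $1\le i\le k$, $D_i$ is the union of the independent $r$-sets of weight less than $L$ that have a centre in $D_{i-1}$.
- For $1\le j<k$, $Q_j$ is the union of the last sets of the $j$-chains.

We show that all of them have $o(n)$ nodes whp. For $Q_j$ this follows from (9).

For the others we count exponents as in Proposition 3. Estimate (7) still applies when $W$ includes all centres, and each new centre with two of its edges contributes $0$. The expected number of independent $s$-sets of weight less than $L$ is thus at most $n^{s-s(s-1)/r+o(1)}$. This is at most $n^{o(1)}$ for $s>r$, so whp $|D_0|\le n^{1/2}$.

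Let $J_t$ count the independent $r$-sets of weight less than $L$ that have $t$ as a centre. We have $\mathbb E\sum_tJ_t^2\le n^{1+o(1)}$. Indeed, the first set and its centres contribute exponent $1$. The second contributes at most $0$, by (8) if it contains a used node, and by its two new edges to $t$ otherwise. Since

$$|D_i|\le r\sum_{t\in D_{i-1}}J_t\le r\Big(|D_{i-1}|\sum_tJ_t^2\Big)^{1/2},$$

induction gives $|D_i|\le n^{1-\delta_i}$ whp, for some constants $\delta_i>0$.

*A feasible solution.* Let $f$ be an optimal balanced cover of $H$. Whp $H$ has an edge, so $f\ge1/r^2$. Also $f\le2/3$. Otherwise $\min f>2/(3r)$, and truncation at $2/3$ would give a cheaper balanced cover, because $2/3+2(r-1)/(3r)\ge1$.

For $v\in D_0$ put $y_v=1-(r-1)\eta$, which is at least $2/3$. For $v\notin D_0$, let $y_v$ be the largest of the following numbers that apply to $v$:

$$r^{1-k}f_v;\qquad r^{-i}\ \text{ if }v\in D_i,\ 1\le i\le k;\qquad r^{-j}\ \text{ if }v\in Q_j,\ 1\le j<k.$$

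These numbers are lower bounds for $y_v$ on $D_0$ as well. The vector $x=(1-y)/(r-1)$ has all its entries in $[\eta,1/(r-1)]$.

A remaining set with $|C|>r$ lies in $D_0$, so $x(C)=\eta|C|\le1$. Let $C$ be an independent $r$-set of weight less than $L$. We verify (3).

If $C$ is a source, it is an edge of $H$ when $k=1$ and lies in $Q_1$ when $k\ge2$. If $C$ has a centre in $D_0$, it lies in $D_1$. In all these cases $y(C)\ge1$.

Otherwise $C$ has centres and none of them is in $D_0$. If $k\ge2$ and $w(C)\ge2$, then (3) holds because $y\le1/2$ outside $D_0$. In the remaining cases pick a centre $t$. It suffices to show that $y(C)\ge y_t$.

- If $y_t=r^{1-k}f_t$, this follows from $\max f\le r\min f$.
- If $y_t=r^{-i}$ with $t\in D_i$ and $i<k$, then $C\subseteq D_{i+1}$. If $i=k$, then $f\ge1/r^2$ gives $y(C)\ge r^{-k}$.
- If $y_t=r^{-j}$ with $t\in Q_j$, then $k\ge2$, so $C$ is a link and is the last set of a $(j+1)$-chain. For $j+1<k$ it lies in $Q_{j+1}$. For $j+1=k$ it is an edge of $H$, and $y(C)\ge r^{1-k}$.

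Thus $x$ satisfies every inequality (2). Since $y(V)=r^{1-k}\beta(H)+o(n)$, we obtain $Z_A\ge(\psi_{r,k}(c)-o(1))n$ whp. □

### 3.3. The staircase

Monotonicity now extends Proposition 6 to all densities.

**Proposition 7.** *Let $G=G(n,p)$ and $\lambda=np^2$. The ratios $Z_A/n$, $Z_C/n$ and $Z_L/n$ tend in probability to the same number $z$, and $Z(P_{LP})/n$ tends in probability to $\max\{1/2,z\}$, in each of the following cases.*

*(a) If $\lambda-\lambda_{r,k}\to c\in\mathbb R$, then $z=\psi_{r,k}(c)$.*

*(b) If $k\ge2$, $\lambda-\lambda_{r,k-1}\to+\infty$ and $\lambda-\lambda_{r,k}\to-\infty$, then $z=z_{r,k}$.*

*(c) Let $r\ge1$. If $\lambda-\lambda_{r+1,k}\to+\infty$ for every $k$ and, when $r\ge2$, $\lambda-\lambda_{r,1}\to-\infty$, then $z=1/r$.*

*(d) If $\lambda=o(\ln n)$, then $z=0$.*

*Every sequence $p(n)$ has a subsequence that falls under one of these cases.*

**Proof.** For $Z_A$, $Z_C$ and $Z_L$, case (a) follows from Proposition 6 and $Z_A\le Z_C\le Z_L\le Z_r$. By Proposition 2, $\psi_{r,k}(c)$ tends to $z_{r,k}$ as $c\to-\infty$ and to $z_{r,k+1}$ as $c\to+\infty$.

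Couple the graphs $G(n,p)$ so that they increase with $p$, and use the monotonicity of $Z_A$ and $Z_L$.

- For (b), compare with $\lambda_{r,k-1}+c$ and $\lambda_{r,k}-c$, and let $c\to\infty$.
- For (c), the lower bounds $z_{r+1,k}$ tend to $1/r$ as $k\to\infty$. The upper bound is $z_{r,1}=1/r$ if $r\ge2$, and is trivial if $r=1$.
- For (d), the upper bound $1/r$ holds for every $r$.

Since $Z_A\le Z(P_{LP})\le Z_2$, the same argument applies to $Z(P_{LP})$ in cases (a) and (b) with $r=2$, and in case (c) with $r=1$. In all other cases $z\le1/2$ and $\lambda-\lambda_{2,1}\to-\infty$. Monotonicity then gives $Z(P_{LP})\le(1/2+o(1))n$ whp, while $x\equiv1/2$ is always feasible.

For the last assertion, take a subsequence on which every difference $\lambda-\lambda_{r,k}$ converges in $[-\infty,+\infty]$. A finite limit gives (a). If all limits are $-\infty$, we are in (d). Otherwise, take the least $r$ for which some limit is $+\infty$. We are in (b) if one of the limits for this $r$ is $-\infty$, and in (c), with $r-1$ in place of $r$, if none is. □

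For example, at $np^2=\ln n+(1-1/k)\ln\ln n+c$, Propositions 2 and 7 give

$$\frac{Z(P_{LP})}n\to1-2^{1-k}\min\Big\{\frac12-\frac{e^{-\theta}}4,\ \frac{1+\nu(\theta)}3\Big\},\qquad\theta=e^{-kc}.$$

**Corollary 8.** *For every sequence $p(n)$, we have $Z_L-Z_A=o(n)$ in probability. Moreover, $Z(P_{LP})-Z_A=o(n)$ in probability if and only if*

$$np^2\ge\tfrac23\ln n+\big(\tfrac13-o(1)\big)\ln\ln n.$$

**Proof.** Apply Proposition 7 along subsequences. We have $z\ge1/2$ exactly when $\lambda-\lambda_{3,k}\to+\infty$ for every $k$, which is the stated condition. □

Note that the strengthened neighbourhood inequalities are essential for $r\ge3$. In case (b) the expected number of sources is $o(n)$. Put $x=0$ on their nodes and $x=1/(r-1)$ elsewhere. This vector satisfies (1) and all BBT inequalities. So these constraints alone give a bound of at least $(1/(r-1)-o(1))n$, whereas adding the inequalities of weight one gives $(z_{r,k}+o(1))n$.

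The coarse levels $1/r$ are what fractional clique factor thresholds (Haber and Krivelevich, 2007) would suggest if pairs at distance greater than two occurred independently. All the finer levels come from inequalities with a negative term.

## 4. Comparison with computational experiments

Table 1 regroups the twenty instance classes of Carvalho and Almeida (2011, Table 1) by the ratio $np^2/\ln n$, taking their expected density as $p$. The reduction compares their average value of $Z(P_{LP})$ with the better of their two average cutting plane bounds.

**Table 1.** Effect of the cuts in the published experiments.

| $np^2/\ln n$ | Instance classes | Reduction of the bound |
|---|---|---|
| 0.03–0.38 | 9 | 34%–78% |
| 0.49–0.51 | 2 | 7%–15% |
| 0.67 | 1 | 3% |
| 0.80–2.36 | 8 | below 1% |

The benefit of the cuts fades near the ratio $2/3$ of Corollary 8. This is only an illustration. Their generator allows unequal expected degrees, their separation is heuristic, and $n\le200$ is far too small to resolve steps on the scale $\ln\ln n$.

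## 5. Conclusions

On $G(n,p)$ the LP bounds for the 2-club problem are governed, up to $o(n)$, by BBT inequalities and by strengthened neighbourhood inequalities with a single common neighbour. The former create a demand and the latter pass it on, dividing it by $r$ at each generation. Roof inequalities, and even exact separation of all inequalities (2), gain only $o(n)$ more at any density. Above the threshold of Corollary 8, reducing the standard bound by a positive fraction of $n$ requires cuts from outside this family.

Two questions remain open here. We have no closed form for $\varphi_r$ when $r\ge3$. For $np^2=o(\ln n)$ we show only that the strengthened bounds are $o(n)$, so roof inequalities may still matter in relative terms in that range.
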